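\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{\underline{\bf Theorem}}
\newtheorem{lemma}{\underline{\bf Lemma}}
\newtheorem{cor}{\underline{\bf Corollary}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\wh}{\widehat}

\begin{document}

\begin{center}
{\LARGE\bf The Type I error of bootstrap tests of\\[2mm] Hardy-Weinberg equilibrium with many alleles}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\Large\bf Abstract}\end{center}
The plain p-value for Hardy-Weinberg equilibrium is obtained by simulating from the estimated allele frequencies. We show that with many alleles its validity depends on the statistic. For the root-mean-square statistic we bound the error in the level for every sample size $n$ and every population, with no dependence on the number of alleles. If no allele has frequency above $.99$, the level is asymptotically correct exactly when the effective number of alleles is $o(n)$. In contrast, every continuous strictly convex divergence, including the chi-square, log--likelihood-ratio and Hellinger statistics, has Type I error tending to one along a subsequence, for a topologically generic fixed population with infinitely many alleles. For $r=o(n/\log n)$ alleles of comparable frequencies we locate the breakdown. Validity over this class ends at $r$ of order $n^{3/4}$ for Pearson's statistic, and at order $n^{1/2}$ for every other power divergence with index above $-1$.

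\medskip\noindent
\underline{\bf Some Key Words}: Chi-square test; Genetic drift; Goodness-of-fit; Hardy-Weinberg equilibrium; Parametric bootstrap; Root-mean-square; Sparse tables; Type I error.

\medskip\noindent
\underline{\bf Short title}: Bootstrap tests of Hardy-Weinberg equilibrium

\section{Introduction}

At a highly polymorphic locus, most of the possible genotypes are missing from any realistic sample, and the chi-square approximation cannot be used to test Hardy-Weinberg equilibrium (HWE). There are two ways to replace it by simulation. The \emph{fully conditional} p-value of Guo and Thompson (1992) re-pairs the observed alleles, and is always valid. The \emph{plain} p-value draws new samples from the fitted model. It is the general-purpose remedy for sparse tables, because it needs no conditional sampler (Langeheine et al., 1996; Perkins et al., 2011). Its standard justification, however, keeps the number of parameters fixed (Henze, 1996).

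Ward and Carroll (2014) used both p-values when they proposed the root-mean-square statistic for HWE, and their asymptotic power analysis concerns plain p-values with a number of alleles proportional to the sample size. They also noticed that their statistic seemed to reach its nominal level sooner than its competitors. At the $5\%$ level, its simulated Type I error was $.05$ in all eight of their experiments, against $.06$ to $.08$ for the log--likelihood-ratio statistic. This leaves a basic question open. Does the plain p-value work in the sparse tables for which it is intended?

In this article we prove that the small differences in those simulations grow into a qualitative one. The root-mean-square test has the right asymptotic level in every fixed polymorphic population, with finitely or infinitely many alleles. No continuous strictly convex divergence has this property: each has equilibrium populations that it rejects with probability approaching one along a subsequence of sample sizes. We also give a necessary and sufficient condition for validity of the root-mean-square test when no allele is near fixation, and we find how many comparably frequent alleles each classic statistic can tolerate.

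Failures of the bootstrap in sparse tables have been seen in simulations of other models, notably for the likelihood-ratio statistic (von Davier, 1997; see also Tollenaar and Mooijaart, 2003). Normal limits for sparse tables go back to Morris (1975) and Osius and Rojek (1992), and Haldane (1940) and McCullagh (1986) studied how the moments of such statistics depend on the margins. With a fixed number of parameters and an asymptotically normal statistic, Robins et al.\ (2000) showed that plug-in p-values are asymptotically correct or conservative. Most of the failures proved here go in the opposite direction. Bellio et al.\ (2020) allow many nuisance parameters, but test a low-dimensional parameter in a stratified model. We know of no earlier theorem on the level of the plain p-value for HWE with a growing number of alleles.

Section 2 defines the statistics and p-values. Section 3 treats the root-mean-square statistic, and Section 4 treats the classic statistics. Section 5 gives the thresholds on the number of alleles, and Section 6 concludes. All proofs are in the {\bf Supplementary Material}.

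\section{Hardy-Weinberg equilibrium: statistics and p-values}

\subsection{The statistics}

Let $\theta=(\theta_j)$ be a finite or countable vector of allele frequencies. Under HWE, the $2n$ gene copies $a_1,b_1,\dots,a_n,b_n$ carried by $n\ge2$ individuals are independent draws from $\theta$. The genotype $e=\{j,k\}$ then has probability $q_e(\theta)=(2-\delta_{jk})\theta_j\theta_k$. Write $n_e$ for the genotype counts, $N_j$ for the allele counts, $\wh\theta_j=N_j/(2n)$, and $m_e=nq_e(\wh\theta)$ for the model counts. Statistics are summed over the cells with $m_e>0$.

The root-mean-square statistic is a fixed increasing function of
\[
T=\sum_e (n_e-m_e)^2 ,
\]
so we work with $T$. A \emph{divergence} is a statistic
\[
D_\phi=\sum_e m_e\,\phi(n_e/m_e),
\]
with $\phi$ continuous and strictly convex on $[0,\infty)$. Thus $T$ measures absolute discrepancies and $D_\phi$ measures relative ones. The power divergences of Cressie and Read (1984) are
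\[
D_\lambda=\frac{2}{\lambda(\lambda+1)}\sum_e n_e\{(n_e/m_e)^\lambda-1\},\qquad \lambda>-1,
\]
with $\lambda=0$ defined by continuity. They include Pearson's $X^2=D_1$, the log--likelihood-ratio $G^2=D_0$ and the Hellinger statistic $H^2=D_{-1/2}$. The remaining classic statistic is the negative log--likelihood. Up to a constant depending on $n$, it is
\[
L=\sum_e(\log n_e!-n_e\log m_e).
\]

\subsection{The plain p-value and genetic drift}

Draw $2n$ gene copies independently from $\wh\theta$, and recompute everything, including the model counts. Stars denote quantities from this new sample. The plain p-value of a statistic $S$ is
\[
P=\pr(S^*\ge S\mid\hbox{data}).
\]
The fully conditional p-value $P_{\rm FC}$ uses instead a uniformly random pairing of the observed gene copies. We ignore Monte-Carlo error in both. Along a sequence of equilibrium populations $\theta=\theta^{(n)}$, we call $P$ \emph{calibrated} if $\pr(P\le\alpha)\to\alpha$ for all $0<\alpha<1$.

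The step from $\wh\theta$ to $\wh\theta^*$ is one generation of Wright--Fisher drift in a population of size $n$. The plain p-value therefore compares the sample with its own offspring. On average, drift raises homozygosity, lowers entropy and removes rare alleles. Whether $P$ is calibrated depends on whether the statistic notices these changes.

\section{The root-mean-square statistic}

Let $h=\sum_j\theta_j^2$ be the homozygosity, so that $1/h$ is the effective number of alleles (Kimura and Crow, 1964). Let $\wh h=\sum_j\wh\theta_j^2$, and put
\[
\nu=n\sum_j\theta_j^2(1-\theta_j)^2 .
\]

\begin{theorem}\label{rms}
Let $P$ be the plain p-value of the root-mean-square statistic. There is an absolute constant $C$ for which the following hold.
\begin{enumerate}
\item[(a)] For every $n$ and every equilibrium population with $\nu>0$,
\[
\sup_{0\le\alpha\le1}|\pr(P\le\alpha)-\alpha|\le C\nu^{-1/14}.
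\]
\item[(b)] For every data set with $\max_j\wh\theta_j\le.99$, we have $|P-P_{\rm FC}|\le C(n\wh h)^{-1/14}$.
\item[(c)] Along any sequence of equilibrium populations for which $nh$ does not tend to infinity, there is a level $\alpha$ with $\limsup\pr(P\le\alpha)>\alpha$.
\end{enumerate}
In particular, $P$ is calibrated for every fixed population with at least two alleles. Along sequences with $\max_j\theta_j\le.99$, it is calibrated if and only if $1/h=o(n)$.
\end{theorem}

The actual number of alleles plays no role. Part (b) makes no assumption about how the data arose, so it applies under alternatives too.

The condition has a simple meaning. One generation of drift raises the homozygosity by about $1/(2n)$, and this must be negligible compared with $h$. The proof of (c) gives the limit laws when it is not. For example, with $2.5n$ equally frequent alleles, the Type I error at the $5\%$ level tends to $1-e^{-.16}\approx.148$.

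\section{The classic statistics}

\subsection{Every divergence fails in a generic population}

Give the set of probability vectors on $\{1,2,\dots\}$ the $\ell^1$ metric. A subset is \emph{generic} if it contains a countable intersection of dense open sets. Generic sets are dense, and countable intersections of them are generic.

\begin{theorem}\label{generic}
Let $P$ be the plain p-value of any divergence $D_\phi$, or of $L$. For a generic set of fixed equilibrium populations $\theta$,
\[
\limsup_{n\to\infty}\pr(P\le\alpha)=1\qquad\hbox{for every }\alpha>0 .
\]
\end{theorem}

Hence there are populations in which $X^2$, $G^2$, $H^2$ and $L$ all fail. Of the five statistics compared by Ward and Carroll, only the root-mean-square has a plain p-value that is calibrated in every fixed polymorphic population.

\subsection{Explicit populations}

For the two likelihood-based statistics there is an explicit sufficient condition for failure. Put
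\[
K(t)=\sum_j\min(t\theta_j,1),\qquad M_n=\sum_e\min\{nq_e(\theta),1\}.
\]
Up to constant factors, $K(n)$ and $M_n$ are the expected numbers of distinct alleles and distinct genotypes in the sample.

\begin{theorem}\label{likelihood}
Let $P$ be the plain p-value of $G^2$ or of $L$. There are absolute constants $c_0,C>0$ such that, for every $n$ and every equilibrium population satisfying
\begin{equation}\label{sparse}
\sum_k\theta_kK(n\theta_k)\le c_0K(n),
\end{equation}
we have $\E P\le C M_n(\log n)^2/K(n)^2$.
\end{theorem}

Condition \eqref{sparse} says that the allele of a random gene copy is seen in combination with only a small fraction of the observed alleles. The ratio $M_n/K(n)^2$ is roughly the fraction of the observed table that is occupied.

\begin{cor}\label{zipf}
Fix $a>1$ and let $\theta_j\propto(j+J)^{-a}$ for $j\ge1$, where $J$ is fixed and sufficiently large in terms of $a$. Under HWE, the plain p-values of $G^2$ and $L$ tend to $0$ in probability.
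\end{cor}

\section{How many alleles can each statistic tolerate?}

Call a sequence of populations with $r=r_n$ alleles \emph{balanced} if $\max_j\theta_j/\min_j\theta_j$ stays bounded. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{thresholds}
Consider a balanced sequence of equilibrium populations with $r\to\infty$ and $r=o(n/\log n)$.
\begin{enumerate}
\item[(a)] If $r=o(n^{1/2})$, the plain p-values of $L$ and of every $D_\lambda$ are calibrated.
\item[(b)] If $r/n^{1/2}\to\infty$, the plain p-value tends in probability to $0$ for $L$ and for $D_\lambda$ with $-1<\lambda<1$. It tends to $1$ for $D_\lambda$ with $\lambda>1$.
\item[(c)] If $r=o(n^{3/4})$, the plain p-value of $X^2$ is calibrated.
\item[(d)] If $r/n^{3/4}\to\infty$ and the alleles are equally frequent, the plain p-value of $X^2$ converges in distribution to $\Phi(Z/2)$, where $Z$ is standard normal.
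\end{enumerate}
\end{theorem}

Table 1 combines this with Theorem \ref{rms}. Throughout this range, every allele frequency is estimated with vanishing relative error. Even so, the bootstrap fails for $G^2$, $H^2$ and $L$ as soon as the number of individuals per cell tends to zero.

\begin{table}[h]
\caption{Limiting Type I error of the plain p-value at the $5\%$ level, for $r$ equally frequent alleles.}
\medskip\centering
\begin{tabular}{|l||c|c|c|}\hline
Statistic & $1\ll r\ll n^{1/2}$ & $n^{1/2}\ll r\ll n^{3/4}$ & $n^{3/4}\ll r\ll n/\log n$\\ \hline
$G^2$, $H^2$, $L$ & .05 & 1 & 1\\
$X^2$ & .05 & .05 & .0005\\
Root-mean-square & .05 & .05 & .05\\ \hline
\end{tabular}
\end{table}

\section{Concluding Remarks}

Ward and Carroll argued for absolute discrepancies on grounds of power. Our results give a separate argument, on grounds of validity. With the root-mean-square statistic, the plain and fully conditional p-values nearly agree whenever the sample is much larger than the effective number of alleles and no allele is near fixation. With a classic statistic and a sparse table, one should use the fully conditional p-value, since a small plain p-value may reflect nothing but sparsity.

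We have not tried to optimize the exponent $1/14$, and the bounds in Theorem \ref{rms} are not meant as numerical guarantees. Theorem \ref{thresholds} does not describe the windows in which $r$ is exactly of order $n^{1/2}$ or $n^{3/4}$. It would be useful to know whether the same contrast holds in latent class models, where no conditional test is available.

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt
Arratia, R., Goldstein, L. and Gordon, L. (1989). Two moments suffice for Poisson approximations: the Chen--Stein method. \emph{Ann. Probab.} 17, 9--25.

Bellio, R., Kosmidis, I., Salvan, A. and Sartori, N. (2020). Parametric bootstrap inference for stratified models with high-dimensional nuisance specifications. arXiv:2010.16186.

Bolthausen, E. (1984). An estimate of the remainder in a combinatorial central limit theorem. \emph{Z. Wahrsch. Verw. Gebiete} 66, 379--386.

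Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. \emph{Math. Res. Lett.} 8, 233--248.

Cressie, N. and Read, T. R. C. (1984). Multinomial goodness-of-fit tests. \emph{J. R. Statist. Soc.} B 46, 440--464.

Diaconis, P. and Shahshahani, M. (1981). Generating a random permutation with random transpositions. \emph{Z. Wahrsch. Verw. Gebiete} 57, 159--179.

Guo, S. W. and Thompson, E. A. (1992). Performing the exact test of Hardy-Weinberg proportion for multiple alleles. \emph{Biometrics} 48, 361--372.

Haldane, J. B. S. (1940). The mean and variance of $\chi^2$, when used as a test of homogeneity, when expectations are small. \emph{Biometrika} 31, 346--355.

Henze, N. (1996). Empirical-distribution-function goodness-of-fit tests for discrete models. \emph{Canad. J. Statist.} 24, 81--93.

Huang, K. H., Liu, X., Duncan, A. and Gandy, A. (2023). A high-dimensional convergence theorem for U-statistics with applications to kernel-based testing. \emph{Proc. 36th Conference on Learning Theory}.

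Kimura, M. and Crow, J. F. (1964). The number of alleles that can be maintained in a finite population. \emph{Genetics} 49, 725--738.

Langeheine, R., Pannekoek, J. and van de Pol, F. (1996). Bootstrapping goodness-of-fit measures in categorical data analysis. \emph{Sociol. Methods Res.} 24, 492--516.

McCullagh, P. (1986). The conditional distribution of goodness-of-fit statistics for discrete data. \emph{J. Am. Statist. Assoc.} 81, 104--107.

Morris, C. (1975). Central limit theorems for multinomial sums. \emph{Ann. Statist.} 3, 165--188.

Osius, G. and Rojek, D. (1992). Normal goodness-of-fit tests for multinomial models with large degrees of freedom. \emph{J. Am. Statist. Assoc.} 87, 1145--1152.

Perkins, W., Tygert, M. and Ward, R. (2011). $\chi^2$ and classical exact tests often wildly misreport significance; the remedy lies in computers. arXiv:1108.4126.

Robins, J. M., van der Vaart, A. and Ventura, V. (2000). Asymptotic distribution of P values in composite null models. \emph{J. Am. Statist. Assoc.} 95, 1143--1156.

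Rotar, V. I. (1979). Limit theorems for polylinear forms. \emph{J. Multivariate Anal.} 9, 511--530.

Tollenaar, N. and Mooijaart, A. (2003). Type I errors and power of the parametric bootstrap goodness-of-fit test: full and limited information. \emph{Br. J. Math. Statist. Psychol.} 56, 271--288.

Vatutin, V. A. and Mikhailov, V. G. (1982). Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. \emph{Theory Probab. Appl.} 27, 734--743.

von Davier, M. (1997). Bootstrapping goodness-of-fit statistics for sparse categorical data: results of a Monte Carlo study. \emph{Methods Psychol. Res. Online} 2, 29--48.

Ward, R. and Carroll, R. J. (2014). Testing Hardy-Weinberg equilibrium with a simple root-mean-square statistic. \emph{Biostatistics} 15, 74--86. arXiv:1210.7052.
\endgroup

\newpage
\begin{center}{\LARGE\bf Supplementary Material}\end{center}
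\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

\section{Preliminaries}

We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ for bounds in both directions. Constants may depend on $\lambda$, $\phi$ and the balance constant where these occur, and on $B$ in Lemma \ref{quad}. The Euclidean and Frobenius norms are both $\|\cdot\|$, the Kolmogorov distance is $d_K$, and $\Delta f(k)=f(k+1)-f(k)$.

A limit theorem proved for all deterministic sequences $\theta^{(n)}$ with certain limiting properties applies to the starred sample, in probability, whenever $\wh\theta$ has those properties in probability. This follows by passing to almost surely convergent subsequences.

Put $w=\wh\theta-\theta$. Expanding the square shows that $2n\|w\|^2$ has mean $1-h$ and variance $O(h+1/n)$. Hence
\begin{equation}\label{w}
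\E\|w\|^4\lesssim n^{-2},\qquad\hbox{and}\qquad 2n\|w\|^2\to1\hbox{ in probability if }h\to0 .
\end{equation}

\subsection{Random pairings}

Given the allele counts, an equilibrium sample is a uniformly random ordering of its gene copies. With $(x)_s$ the falling factorial and $d_s=(2n-1)(2n-3)\cdots(2n-2s+1)$, counting pairings gives
\begin{equation}\label{fact}
\E\{(n_{jk})_s\mid N\}=\frac{(N_j)_s(N_k)_s}{d_s}\quad(j\ne k),\qquad
\E\{(n_{jj})_s\mid N\}=\frac{(N_j)_{2s}}{2^sd_s}.
\end{equation}
The random transposition walk on $2n$ objects has spectral gap $1/n$ (Diaconis and Shahshahani, 1981), and a transposition affects at most two individuals. So if $f$ is a function of the genotype table and $f_0$ depends only on $N$ and individuals $3,\dots,n$, then
\begin{equation}\label{poinc}
\var(f\mid N)\le2n\,\E\{(f-f_0)^2\mid N\}.
\end{equation}
For functions $f_e$ that may depend on $N$, deleting the first two individuals gives
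\begin{equation}\label{var}
\var\Big\{\sum_ef_e(n_e)\,\Big|\,N\Big\}\lesssim\sum_e\E\Big[n_e\max_{1\le l\le\min(2,n_e)}\{\Delta f_e(n_e-l)\}^2\,\Big|\,N\Big].
\end{equation}

\subsection{Quadratic statistics}

Let $\Xi$ be a polynomial of degree at most two in Gaussian variables, or an $L^2$ limit of these, with standard deviation $\sigma$. Carbery and Wright (2001) show that $\sup_x\pr(|\Xi-x|\le t\sigma)\lesssim\sqrt t$. With Markov's inequality, this gives, for any random variables $A$ and $A'$,
\begin{equation}\label{perturb}
d_K(A+A',\Xi)\lesssim d_K(A,\Xi)+(\E|A'|/\sigma)^{1/3}.
\end{equation}

Let $1_j$ be the $j$th unit vector and $x\odot y=(xy^{\rm T}+yx^{\rm T})/2$. Put $u_i=1_{a_i}-\theta$, $v_i=1_{b_i}-\theta$ and $Y_i=u_i\odot v_i$. The residual matrix
\begin{equation}\label{resid}
R=\sum_i1_{a_i}\odot1_{b_i}-n\wh\theta\,\wh\theta^{\rm T}=\sum_iY_i-nww^{\rm T}
\end{equation}
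has entries $(n_{jk}-m_{jk})/(2-\delta_{jk})$. For symmetric weights $\omega_{jk}\in[1/B,B]$, define
\[
Q(A,A')=\sum_{j,k}\omega_{jk}A_{jk}A'_{jk},\qquad Q(A)=Q(A,A),\qquad U=2\sum_{i<l}Q(Y_i,Y_l).
\]
Let $\Gamma$ be a centered Gaussian matrix with the covariance of $Y_1$.

\begin{lemma}\label{quad}
Suppose $\nu\ge1$. Then $\var U\asymp\nu^2$, and
\begin{equation}\label{expand}
\E\Big|Q(R)-\sum_iQ(Y_i)-U\Big|\lesssim\sqrt\nu .
\end{equation}
If $\ell$ is a continuous linear functional with $|\ell(Y_1)|\le B$, then
\begin{equation}\label{invar}
d_K\Big(U+\sum_i\ell(Y_i),\ n\{Q(\Gamma)-\E Q(\Gamma)\}+\sqrt n\,\ell(\Gamma)\Big)\lesssim\nu^{-1/14}.
\end{equation}
\end{lemma}

The method behind \eqref{invar} is Lindeberg replacement followed by Gaussian anticoncentration; see Rotar (1979) and Huang et al.\ (2023). What we need here is that every error is controlled by $\nu$ alone.

\medskip\noindent\underline{Proof of Lemma \ref{quad}}
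Put $s_j=\theta_j(1-\theta_j)$, $\kappa=\sum s_j^2=\nu/n$ and $|x|_s^2=\sum s_jx_j^2$. The covariance $\Sigma=\diag(\theta)-\theta\theta^{\rm T}$ of $u_1$ satisfies $\Sigma\preceq2\diag(s)$, by diagonal dominance. Thus $\kappa\le\|\Sigma\|^2\le4\kappa$, and for a fixed symmetric matrix $A$,
\begin{equation}\label{cA}
c(A):=\E Q(A,Y_1)^2\lesssim\sum_{j,k}s_js_kA_{jk}^2 .
\end{equation}
In particular $c(Y_1)\lesssim|u_1|_s^2|v_1|_s^2$. Now $\E|u_1|_s^2=\kappa$, $|u_1|_s^2\le2\sqrt\kappa$, and $Y_1$ is bounded. Therefore
\begin{equation}\label{mom}
\E c(Y_1)\lesssim\kappa^2,\qquad\E c(Y_1)^2\lesssim\kappa^3,\qquad\E Q(Y_1,Y_2)^4\lesssim\kappa^2 .
\end{equation}
The covariance of $Y_1$ is $\Sigma\otimes\Sigma$ restricted to symmetric matrices. So $\E Q(Y_1,Y_2)^2\gtrsim\|\Sigma\|^4\ge\kappa^2$, and $\var U\asymp\nu^2$.

\smallskip\noindent{\bf The expansion.} By \eqref{resid} and \eqref{w}, it suffices to bound $n^{-1}\sum_iQ(Y_i,ZZ^{\rm T})$, where $Z=2nw$. Write $Z=z_i+Z_i$ with $z_i=u_i+v_i$. The terms $Q(Y_i,z_iz_i^{\rm T})$ are bounded. Given individual $i$, the term $Q(Y_i,z_iZ_i^{\rm T})$ is linear in $Z_i$, with $k$th coefficient $O(|u_{ik}|+|v_{ik}|)$. Its second moment is therefore $O(\nu)$.

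It remains to treat $A_i=Q(Y_i,Z_iZ_i^{\rm T})$. By \eqref{cA},
\[
\E A_i^2\lesssim\E|Z_i|_s^4\lesssim\nu^2+n\kappa^{3/2}\lesssim\nu^2 .
\]
For $i\ne l$, a term in the expansion of $A_l$ contributes to $\E A_iA_l$ only if it contains both $u_i$ and $v_i$, and likewise with $i$ and $l$ exchanged. Hence $\E A_iA_l=4\E Q(Y_1,Y_2)^2\lesssim\kappa^2$. It follows that $\E(n^{-1}\sum A_i)^2\lesssim\nu^2/n+\kappa^2\lesssim\nu$, which proves \eqref{expand}.

\smallskip\noindent{\bf The Gaussian comparison.} Let $\sigma^2=\var U+n\E\ell(Y_1)^2\gtrsim\nu^2$. Replace the $Y_i$ one at a time by independent copies $\Gamma_i$ of $\Gamma$. The bounds \eqref{mom} remain true with Gaussian arguments, by the Gaussian fourth-moment formula. The statistic is affine in its $i$th argument. If $W$ is the sum of the other arguments, then
\[
\E Q(Y_i,W)^2\lesssim n\kappa^2,\qquad\E Q(Y_i,W)^4\lesssim n^2\kappa^3+n\kappa^2,
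\]
so $\E|Q(Y_i,W)|^3\lesssim n\kappa^2\sqrt\nu$. Also $n\E|\ell(Y_i)|^3\lesssim\sigma^2$. The same bounds hold for $\Gamma_i$.

Smooth the indicator of a half-line over a length $t\sigma$, with $t\le1$. By Taylor's theorem, all the replacements together change its expectation by
\[
O\{(\nu^{5/2}+\sigma^2)/(t\sigma)^3\}=O(\nu^{-1/2}t^{-3}).
\]
After them, $U$ has become $Q(\sum\Gamma_i)-\sum Q(\Gamma_i)$. The last sum has variance $O(n\kappa^2)$, so replacing it by its mean costs $O(n^{-1/2}t^{-1})$. Removing the smoothing costs $O(\sqrt t)$. Take $t=\nu^{-1/7}$. \hfill$\square$

\section{Proof of Theorem \ref{rms}}

Take $\omega_{jk}=2-\delta_{jk}$, so that $T=Q(R)$. For (a) and (b), we compare each null distribution with that of $\Xi_\theta=nQ(\Gamma)$. For (c), we show that when $nh$ is bounded, drift lowers the mean of the limit law by exactly one.

\medskip\noindent{\bf Part (a).} We may assume $\nu\ge16$. We first show that
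\begin{equation}\label{diag}
\var Q(Y_1)\lesssim\kappa,\qquad h(1-h)^2\lesssim\kappa .
\end{equation}
If $\max\theta_j\le1/2$, then $h\le4\kappa$. Also $Q(1_a\odot1_b)=1$ for all $a,b$, and $\|Y_1-1_{a_1}\odot1_{b_1}\|\lesssim\sqrt h$. Thus $|Q(Y_1)-1|\lesssim\sqrt\kappa$. If $\max\theta_j>1/2$, then $1-h\le2(1-\max\theta_j)\le4\sqrt\kappa$, and $\E Q(Y_1)^2\lesssim\E Q(Y_1)\lesssim(1-h)^2$. This proves \eqref{diag}. Lemma \ref{quad} and \eqref{perturb} now give
\begin{equation}\label{TXi}
d_K(T,\Xi_\theta)\lesssim\nu^{-1/14}.
\end{equation}

Next write $\Xi_\theta=n\E Q(Y_1)+n\sum_i\beta_i(\zeta_i^2-1)$. Here the $\zeta_i$ are independent standard normals, and the $\beta_i$ are the ordered eigenvalues of the covariance of $Y_1$ in the inner product $Q$. Direct calculation gives
\[
\E Q(Y_1)=(1-h)^2+\sum_{j\ne k}\Sigma_{jk}^2 .
\]
Replacing $\theta$ by $\wh\theta$ changes $\Sigma$ by at most $3\|w\|$ in norm, and changes $h$ by at most $2\sqrt h\|w\|+\|w\|^2$. By \eqref{diag}, it changes $\E Q(Y_1)$ by $O(\sqrt\kappa\|w\|+\|w\|^2)$. By the Hoffman--Wielandt inequality, the same bound holds for the change in $(\beta_i)$ in Euclidean norm.

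With probability at least $1-\nu^{-1/2}$, we have $n\|w\|^2\le\sqrt\nu$. On this event $\nu(\wh\theta)\asymp\nu$, and using the same $\zeta_i$ couples $\Xi_{\wh\theta}$ and $\Xi_\theta$ within $O(\nu^{3/4})$ in $L^1$. Apply \eqref{TXi} at $\wh\theta$, and then \eqref{perturb}. The conditional law of $T^*$ is within $O(\nu^{-1/14})$ of that of $\Xi_\theta$. So $P=1-F(T)+O(\nu^{-1/14})$ on this event, where $F$ is the continuous distribution function of $\Xi_\theta$. Part (a) follows from \eqref{TXi}.

\medskip\noindent{\bf Part (b).} Fix the data. In this part only, write $\theta,\theta^*$ for $\wh\theta,\wh\theta^*$, write $h,h^*$ for their homozygosities, and let $w=\theta^*-\theta$. Then $\nu\asymp nh$, and we may assume that $\nu$ is large.

Given $N^*$, make $2n$ tokens, each with an old and a new allele. Let the old alleles have counts $N$ and the new alleles counts $N^*$, with $\min(N_j,N_j^*)$ tokens of type $(j,j)$. Pair the tokens uniformly at random. The old alleles give a statistic $T^\circ$ with the fully conditional law, and the new alleles give $T^*$. By \eqref{TXi} and \eqref{perturb}, it suffices to prove that $\E|T^\circ-T^*|\lesssim\nu^{3/4}$.

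By \eqref{fact}, the conditional mean of $T$ given allele counts $2n\theta$ is a polynomial in $\sum\theta_j^2$, $\sum\theta_j^3$ and $\sum\theta_j^4$. The terms of order $n^2$ cancel, so its coefficients are $O(n)$. Consequently
\[
|\E(T^\circ-T^*\mid N^*)|\lesssim n\sum_j(\theta_j+\theta_j^*)|w_j|\lesssim n(h+h^*)^{1/2}\|w\| .
\]

Let $e_i,e_i^*$ be the old and new genotypes of individual $i$. Let $\pi$ be the probability, given $N^*$, that exactly one of $e_1=e_2$ and $e_1^*=e_2^*$ holds. This event requires one pair of tokens to agree in some label, and a second pair to agree in one label but not the other. Thus
\[
\pi\lesssim(h+h^*)\sum_j(\theta_j+\theta_j^*)|w_j|\lesssim(h+h^*)^{3/2}\|w\| .
\]
Put $\xi=(n^\circ_{e_1}-m_{e_1})-(n^*_{e_1^*}-m^*_{e_1^*})$, where $n^\circ$ is the table of old genotypes. Applying \eqref{poinc} to the tokens, with $f_0$ obtained by deleting two individuals, gives
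\[
\var(T^\circ-T^*\mid N^*)\lesssim n\E(\xi^2\mid N^*)+n\pi .
\]
Given individual 1, $\xi$ is a constant plus $\sum_{i\ge2}\{1(e_i=e_1)-1(e_i^*=e_1^*)\}$. By \eqref{var}, its conditional variance averages to $O(n\pi)$. By \eqref{fact}, its conditional mean is bounded in absolute value by a constant times the sum of the frequencies of the two old and two new alleles of individual 1. This sum has mean square $O(h+h^*)$. Therefore
\[
\var(T^\circ-T^*\mid N^*)\lesssim n(h+h^*)+n^2(h+h^*)^{3/2}\|w\| .
\]
Finally, $h^*\le2h+2\|w\|^2$. By \eqref{w}, the conditional mean is $O(\sqrt\nu)$ in $L^1$ and the conditional variance averages to $O(\nu^{3/2})$, as required.

\medskip\noindent{\bf Part (c).} Sort the frequencies in decreasing order. Pass to a subsequence along which $nh\to v<\infty$ and $\sqrt n\,\theta_j\to c_j$ for each $j$. Let $\gamma_{jk}=(2-\delta_{jk})c_jc_k$ and $\gamma_0=v^2-(\sum c_j^2)^2$. Let $\Pi_e,\Pi_0$ be independent Poisson variables with these means. We claim that $T-n$ converges in distribution to
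\begin{equation}\label{limit}
Z_{c,v}=\sum_e\{(\Pi_e-\gamma_e)^2-\Pi_e\}+2(\Pi_0-\gamma_0)-2v-\tfrac12 .
\end{equation}
The series has centered terms with variances $2\gamma_e^2$, so it converges in $L^2$.

We have $n^2\E\sum w_j^4\lesssim h+1/n\to0$ and $\var(n\theta^{\rm T}w)\le nh^{3/2}\to0$. Together with \eqref{w}, these give
\begin{equation}\label{drift}
\sqrt n\,\|w\|_4\to0,\qquad n\wh h\to v+\tfrac12\qquad\hbox{in probability.}
\end{equation}
Fix $J$. Call a cell heavy if both its alleles are among the first $J$, and light otherwise. For heavy cells, $m_e\to\gamma_e$. Since $\theta_j^2\le h/j$, light cells satisfy $m_e+nq_e\lesssim vJ^{-1/2}+o_P(1)$ uniformly. Let $C_J$ count the pairs of individuals with the same light genotype. Then
\[
T-n=\sum_{\rm heavy}\{(n_e-m_e)^2-n_e\}+2C_J-\sum_{\rm light}m_e^2-2\sum_{\rm light}m_e(n_e-m_e).
\]
Because $\sum_em_e^2=n^2(2\wh h^2-\sum\wh\theta_j^4)$, equation \eqref{drift} gives
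\[
\sum_{\rm light}m_e^2=2\E C_J+2v+\tfrac12+o_P(1).
\]
By \eqref{fact} and \eqref{var}, the last sum in $T-n$ has conditional mean $O(n^{-1}\s\!\sum m_e^2+\max_{\rm light}m_e)$ and conditional variance $O(\sum_{\rm light}m_e^3)$. It vanishes as $n\to\infty$ and then $J\to\infty$.

Consider the indicators that a given individual has a given heavy genotype, and that two given individuals share a light genotype. Call two indicators neighbors if they involve a common individual. By Arratia et al.\ (1989), their joint law is within total variation $O(b_1+b_2)$ of independent Poisson variables with the same means. Here $b_1$ sums the products of the means of neighbors, and $b_2$ sums the means of the products of distinct neighbors. In our case $b_1=O(1/n)$ and $b_2\lesssim\sum_{\rm light}(nq_e)^3$. Both vanish in the same double limit, in which also $\E C_J\to\gamma_0$. This proves \eqref{limit}.

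By \eqref{drift}, the conditional law of $T^*-n$ converges in probability to that of $Z_{c,v+1/2}$. Suppose that $\limsup\pr(P\le\alpha)\le\alpha$ for all $\alpha$. On the event $T-n>t$, we have $P\le\pr(T^*-n>t\mid\hbox{data})$. So at every common continuity point,
\[
\pr(Z_{c,v}>t)\le\pr(Z_{c,v+1/2}>t).
\]
This is impossible, since $\E Z_{c,v}=\E Z_{c,v+1/2}+1$. \hfill$\square$

\medskip
In the example of Section 3, $c=0$ and $v=.4$. The limiting p-value is $\pr\{\Poi(.81)\ge\Pi_0+2\mid\Pi_0\}$, with $\Pi_0\sim\Poi(.16)$. It equals $.195$ if $\Pi_0=0$, and is at most $.049$ otherwise.

\section{Proof of Theorem \ref{generic}}

Resampling turns distinct singleton alleles into repeated ones, and by convexity this lowers any divergence. We prove this first in an idealized population, and then use a category argument.

Subtracting $\phi(0)$ does not affect $P$, so assume $\phi(0)=0$. Then empty cells contribute nothing, and $\chi(t)=\phi(t)/t$ is increasing.

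Fix finitely many \emph{common} alleles, with positive frequencies $\theta_k$ summing to $1-\epsilon\in(0,1)$. Let each gene copy be, with probability $\epsilon$, a new \emph{rare} allele that is never drawn again. We compare three parts of $D_\phi$ and $D_\phi^*$ as $n\to\infty$.

\begin{enumerate}
\item {\bf Two common alleles.} In both samples these cells contribute $n(1-\epsilon)^2\phi(1)+o_P(n)$.

\item {\bf One rare allele.} A rare allele $j$ contributes $N_j\sum_k\wh\theta_k\phi\{n_{jk}/(N_j\wh\theta_k)\}$. This is $O(N_j)$ with probability tending to one, and replacing $\wh\theta_k$ by $\theta_k$ changes the total by $o_P(n)$. The same holds in the starred sample. Put $A(0)=0$ and
\[
A(s)=s\sum_k\theta_k\E\phi\{\Bin(s,\theta_k)/(s\theta_k)\}.
\]
The original sample contributes $2n\epsilon A(1)+o_P(n)$. In the starred sample, the rows of any two rare alleles are asymptotically independent. Each has a $\Poi(1)$ number of copies with independent partners in the limit, and has bounded moments. By Chebyshev's inequality, the contribution is $2n\epsilon\E A\{\Poi(1)\}+o_P(n)$. Strict convexity gives $A(s)<sA(1)$ for $s\ge2$. Hence this part falls by a positive multiple of $n$.

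\item {\bf Two rare alleles.} Both samples contain $n\epsilon^2+O_P(\sqrt n)$ such individuals, and each contributes $\chi(n_e/m_e)$. The ratio $n_e/m_e$ equals $2n$ if both alleles are singletons, and otherwise is at most $2n/\max(N_j,N_k)\le n$. In the original sample all rare alleles are singletons. In the starred sample, the fraction of these individuals who carry a repeated allele tends to $1-e^{-2}$.
\end{enumerate}
Thus, for some $c>0$ and with probability tending to one,
\begin{equation}\label{fall}
D_\phi-D_\phi^*\ge cn\{1+\chi(2n)-\chi(n)\}-O_P\{\sqrt n\,|\chi(2n)|\}.
\end{equation}
If $\chi$ is bounded above, the first term dominates. If not, then $\chi(2n)-\chi(n)>n^{-1/4}\chi(2n)$ for infinitely many $n=2^i$; otherwise convergence of $\prod_i(1-2^{-i/4})^{-1}$ would make $\chi$ bounded. The first term dominates along these $n$. In either case $\liminf\E P=0$.

For $L$, note that
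\[
2L=G^2+2\sum_e(\log n_e!-n_e\log n_e).
\]
The cells with two common alleles contribute the same amount to the last sum in both samples, up to $o_P(n)$. The other cells contribute zero in the original sample and at most zero in the starred one. So \eqref{fall} for $G^2$ gives $\E P\to0$ for $L$.

For genuine populations, $\E_\theta P$ is continuous in $\theta$ for each $n$. Hence
\[
\mathcal O_i=\{\theta:\E_\theta P<1/i\hbox{ for some }n\ge i\}
\]
is open. It is also dense. Given any $\theta$, approximate it by finitely many common alleles with a small $\epsilon$. Choose $n\ge i$ for which the idealized population has $\E P<1/(2i)$. Then spread the mass $\epsilon$ evenly over so many new alleles that the probability of a repeat among them is below $1/(2i)$. The resulting population lies in $\mathcal O_i$.

On $\bigcap_i\mathcal O_i$ we have $\liminf\E P=0$, and Markov's inequality completes the proof. \hfill$\square$

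\section{Proof of Theorem \ref{likelihood} and Corollary \ref{zipf}}

Drift lowers the statistic through the entropy of the allele counts, by a constant for each observed allele. We show that this shift exceeds the fluctuations.

Up to a constant depending on $n$, each of $G^2/2$ and $L$ equals
\[
S=\sum_ef(n_e)+(\log2)\sum_jn_{jj}-\sum_jN_j\log N_j,
\]
with $f(k)=k\log k$ or $f(k)=\log k!$. In both cases $0\le\Delta f(k)\le1+\log(k+1)$ and $0\le\Delta^2f(k)\le2/(k+1)$.

\medskip\noindent{\bf The mean.} If $1\le N_j\le n$, the second and fourth binomial moments give $\E(|N_j^*-N_j|\mid N)\gtrsim\sqrt{N_j}$. Using $t\log t-t+1\ge(t-1)^2/\{2(t+1)\}$ and Cauchy--Schwarz, we obtain
\[
\E(N_j^*\log N_j^*\mid N)-N_j\log N_j\gtrsim1 .
\]
The left side is always nonnegative, and at most one allele has $N_j>n$. The expected number of observed alleles is at least $K(n)/2$. So the mean of $\sum N_j\log N_j$ rises by at least $cK(n)-C$. The mean of $\sum n_{jj}$ rises by at most $1/2$.

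Let $F(x)=\E f\{\Bin(n,x/n)\}$. Then $0\le F'\lesssim\log n$ and $0\le F''(x)\lesssim1/(1+x)$. With $\mu_e=nq_e(\theta)$, Taylor's formula with integral remainder gives
\[
F(m_e)-F(\mu_e)\le F'(\mu_e)(m_e-\mu_e)+C(m_e-\mu_e)^2/(1+\mu_e).
\]
The multinomial moments give $\sum_e|\E m_e-\mu_e|\le1$ and
\[
\E(m_{jk}-\mu_{jk})^2\lesssim\mu_{jk}(\theta_j+\theta_k+1/n)+\delta_{jk}\theta_j/n .
\]
Summing over the cells, we find
\begin{equation}\label{mean}
\E S-\E S^*\ge cK(n)-C\sum_k\theta_kK(n\theta_k)-C\log n .
\end{equation}

\noindent{\bf The variance of $S$.} Deleting individual $i$, of genotype $e$, lowers $S$ by $c_n+\ell_i$. Here $c_n$ is nonrandom and $\ell_i=\log(n_e/m_e)+O(1/n_e)$. For $t\le4n^2$ we have $t\log^2t\lesssim(\log n)(t\log t-t+1)$. Therefore
\[
\sum_i\ell_i^2\lesssim G^2\log n+\#\{e:n_e>0\}.
\]
Since $\wh\theta$ maximizes the likelihood, $G^2\le2\sum n_e\log\{n_e/nq_e(\theta')\}$ for $\theta'=(1-1/n)\theta+\wh\theta/n$. When $\mu_e\ge1$, use $nq_e(\theta')\ge(1-1/n)^2\mu_e$ and $\E n_e\log(n_e/\mu_e)\le1$. When $\mu_e<1$, use $nq_e(\theta')\ge1/(4n^3)$ on occupied cells. Since $M_n\ge1$, this gives $\E G^2\lesssim M_n\log n$. By the Efron--Stein inequality,
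\begin{equation}\label{varS}
\var S\le n\E\ell_1^2\lesssim M_n\log^2n .
\end{equation}

\noindent{\bf The variance of $S^*$.} By concavity, $\E M_n(\wh\theta)\le M_n+1$. So \eqref{varS} also bounds $\E\var(S^*\mid\hbox{data})$ and $n\E\ell_1^{*2}$. It remains to bound the variance of $g(\wh\theta)$, where $g(\theta)=\E_\theta S$.

Fix an observed gene copy $s$. Move the resampling weights linearly from the uniform law on all copies to the uniform law on the copies other than $s$. The derivative of the weights is $(\hbox{uniform}-\delta_s)/(2n-1)$. Along this path, the law of $2n-1$ draws has density at most $\{2n/(2n-1)\}^{2n-1}<3$ with respect to uniform resampling. Differentiate the law of one draw at a time. The part of $S^*$ that does not involve the corresponding individual cancels, and we get
\[
|g(\wh\theta)-g(\wh\theta^{(-s)})|\lesssim\E(|\ell_1^*|\mid\hbox{data})+\E(|\ell_1^*|\mid\hbox{data, first draw is }s).
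\]
Squaring, summing over $s$ and applying Efron--Stein gives $\var g(\wh\theta)\lesssim n\E\ell_1^{*2}$. Thus $\var(S-S^*)\lesssim M_n\log^2n$.

The theorem is trivial if $K(n)$ is at most a constant times $\log n$. Otherwise, for small enough $c_0$, equations \eqref{sparse} and \eqref{mean} give $\E(S-S^*)\gtrsim K(n)$. Apply Chebyshev's inequality to $\E P=\pr(S^*\ge S)$. \hfill$\square$

\medskip\noindent\underline{Proof of Corollary \ref{zipf}}
Comparison with an integral gives $K(t)\le At^{1/a}$ for all $t$, and $K(t)\sim At^{1/a}$ as $t\to\infty$, with the same constant $A=A(a,J)$. Hence
\[
\limsup_n\sum_k\theta_kK(n\theta_k)/K(n)\le\theta_1^{1/a},
\]
which is below $c_0$ for large $J$. Using also $K(t)\le t$, we have $M_n\le\sum_kK(n\theta_k)=O(n^{1/a}\log n)$. So $\E P=O(n^{-1/a}\log^3n)$. \hfill$\square$

\section{Proof of Theorem \ref{thresholds}}

For Pearson's statistic, drift changes the variance before it changes the mean. For the other statistics it changes the mean, in a direction determined by a second derivative.

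Put $m_0=n/r^2$. By Bernstein's inequality,
\[
\max_j|\wh\theta_j/\theta_j-1|+\max_j|\wh\theta^*_j/\wh\theta_j-1|=O_P\{(r\log n/n)^{1/2}\}=o_P(1).
\]
We may therefore assume that all allele counts are of order $n/r$ and all model counts are of order $m_0$.

\subsection{Pearson's statistic}

Put
\[
y_j=1/\theta_j-r,\qquad V=\sum_j\theta_jy_j^2,\qquad\Lambda=\frac1{2n}\sum_iy_{a_i}y_{b_i}.
\]
Define $\wh y$, $\wh V$ and $\wh\Lambda$ in the same way from $\wh\theta$. Use Lemma \ref{quad} with $\omega_{jk}=1/(r^2\theta_j\theta_k)$, noting that $\nu\asymp n/r$. We first prove that
\begin{equation}\label{pearson}
X^2=r(r-1)/2+r^2U/n+\wh\Lambda+o_P(r).
\end{equation}

With $\mu_e=nq_e(\theta)$, we have $r^2Q(R)/n=\sum(n_e-m_e)^2/\mu_e$. Consider
\[
A=\sum_e\{(n_e-m_e)^2-n_e\}(1/m_e-1/\mu_e).
\]
The last factor is $o_P(1/m_0)$ uniformly. By \eqref{fact}, each expression in braces has conditional mean $O(m_0^2r/n)$, so $\E(A\mid N)=o_P(r)$. Its increment at $k$ is $2(k-m_e)$, and the corresponding summand in \eqref{var} is $O(m_0^2)$. For $m_0\le1$ this follows from \eqref{fact}; for $m_0\ge1$ it follows from the moment bound in the proof of Lemma \ref{pois} below. Hence $A=o_P(r)$.

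Direct calculation gives
\[
\frac{r^2}n\sum_iQ(Y_i)=\sum_e\frac{n_e}{\mu_e}-\frac1{2n}\sum_i\Big(\frac{1+2\delta_{a_ib_i}}{\theta_{a_i}}+\frac1{\theta_{b_i}}-2\Big)=\sum_e\frac{n_e}{\mu_e}-r+o_P(r).
\]
By \eqref{expand}, it follows that $X^2=r^2U/n+\sum n_e/m_e-r+o_P(r)$. Since $\sum_jN_j\wh y_j=0$,
\[
\sum_e\frac{n_e}{m_e}=\frac{r^2}2+\wh\Lambda+\frac1{2n}\sum_j\frac{n_{jj}}{\wh\theta_j^2}.
\]
With $\theta$ in place of $\wh\theta$, the last term has mean $r/2$ and variance $O(r^3/n)$. This proves \eqref{pearson}.

\medskip\noindent{\bf Part (c).} Let $\sigma^2=r^2+V^2/(4n)$, and put
\[
\eta=\sum_j\wh\theta_j(\wh y_j-y_j)^2=O_P(r^3/n)=o_P(r\sqrt n).
\]
By \eqref{var}, $\var(\wh\Lambda-\Lambda\mid N)\lesssim\eta(V+\eta)/n=o_P(\sigma^2)$. For any vector $x$,
\[
\E\Big(\sum_ix_{a_i}x_{b_i}\,\Big|\,N\Big)=\frac{(\sum N_jx_j)^2-\sum N_jx_j^2}{2(2n-1)}.
\]
So $\Lambda$ and $\wh\Lambda$ both have conditional mean $O_P(r^2/n)=o_P(r)$. We may thus replace $\wh\Lambda$ by $\Lambda$ in \eqref{pearson}, with error $o_P(\sigma)$.

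Apply \eqref{invar} with $\ell(Y)=y^{\rm T}Yy/(2r^2)$. Here $r^2Q(\Gamma)$ is chi-square with $r(r-1)/2$ degrees of freedom. After a rotation, $\ell(\Gamma)$ involves just one of its normal coordinates. It follows that $\{X^2-r(r-1)/2\}/\sigma$ is asymptotically standard normal.

The same holds in the starred sample, with $\wh V$ in place of $V$. Since $\wh V^{1/2}=\{1+o_P(1)\}V^{1/2}+O(\eta^{1/2})$, the ratio of the two scales tends to one. This proves (c).

\medskip\noindent{\bf Part (d).} For equal frequencies, $\wh V\sim r^3\|\wh\theta-\theta\|^2$ in probability, and likewise for $\wh V^*$. The inner product of $\wh\theta^*-\wh\theta$ and $w$ has conditional variance $O\{\|w\|^2/(nr)\}$. So \eqref{w} gives
\[
\wh V\sim r^3/(2n),\qquad\wh V^*\sim r^3/n\qquad\hbox{in probability.}
\]
Condition on $N$ and on the multiset $\{a_i\}$. Then $2n\wh\Lambda$ has the form $\sum x_ix'_{\tau(i)}$, with $\tau$ a uniform permutation. Since $\max\wh y_j^2/\wh V=O_P(\log n)$, each of the two arrays has mean $O_P\{(\wh V/n)^{1/2}\}$ and variance $\{1+o_P(1)\}\wh V$. Bolthausen (1984) bounds the Kolmogorov distance from normality of such a sum by $Cn^{-1/2}$ times the product of the standardized third absolute moments of the arrays. This tends to zero, so $2\sqrt n\,\wh\Lambda/\wh V$ is asymptotically standard normal. The same argument applies to the starred sample.

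As $r^3/n^{3/2}\gg r$, this term dominates \eqref{pearson} in both samples. The standard deviation in the starred limit is twice the true one, which proves (d).

\subsection{The other statistics}

Let $b=\max(1,\sqrt{m_0})$.

\begin{lemma}\label{pois}
Fix allele counts $N_j\asymp n/r$, with $r\to\infty$. Suppose that
\[
|\Delta^lf_e(k)|\lesssim b^{-l}(1+|k-m_e|/b)^C\qquad(l=0,1,2),
\]
and that $f_e(0)=0$ if $m_0<1$. Then, conditionally on $N$,
\[
\sum_ef_e(n_e)=\sum_{j>k}\E f_{jk}\{\Poi(m_{jk})\}+O_P(\sqrt n/b).
\]
\end{lemma}

\noindent\underline{Proof of Lemma \ref{pois}}
A hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982). Let $A_j=\#\{i:a_i=j\}$, which is hypergeometric with mean $N_j/2$. Given $A_j$, the count $n_{jj}$ is hypergeometric with mean $m_{jj}-(A_j-N_j/2)^2/n$. Given $n_{jj}$, the count $n_{jk}$ is hypergeometric with mean
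\[
\mu=\frac{(N_j-2n_{jj})N_k}{2n-N_j}=m_{jk}+O(|n_{jj}-m_{jj}|/r).
\]
Hence, for $m_0\ge1$, all moments of $(n_e-m_e)/b$ are bounded. For $m_0\le1$, equation \eqref{fact} gives $\E n_e^s\lesssim m_0$ for each integer $s\ge1$. By \eqref{var}, the sum in the lemma has variance $O(n/b^2)$. The homozygote cells contribute $O\{r\min(1,m_0)\}$ to its mean.

For a heterozygote cell, the Bernoulli parameters $p_i$ given $n_{jj}$ satisfy $\sum p_i^2\lesssim m_0/r$, because this sum is the hypergeometric mean minus the variance. Replace the Bernoulli variables one at a time by Poisson variables, using
\[
\E f\{x+\Poi(p)\}-\E f\{x+\Bin(1,p)\}=\int_0^p(p-t)\,\E\Delta^2f\{x+\Poi(t)\}\,dt .
\]
The expected total error is $O\{m_0/(rb^2)\}$. Then change the Poisson mean from $\mu$ to $m_{jk}$, at expected cost
\[
O\big[b^{-1}\E\{|\mu-m_{jk}|(1+|\mu-m_{jk}|/b)^C\}\big].
\]
Both errors are $O\{\min(1,m_0)/r\}$. Summing over cells gives $O\{r\min(1,m_0)\}=O(\sqrt n/b)$. \hfill$\square$

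\medskip
Next we compute the effect of drift on such Poisson means. For a twice continuously differentiable $\Psi$,
\begin{equation}\label{taylor}
\sum_{j>k}\{\Psi(m^*_{jk})-\Psi(m_{jk})\}=O_P(\sqrt n\sup|\Psi'|)+\frac12\sum_{j>k}\Psi''(\tilde m_{jk})(m^*_{jk}-m_{jk})^2 .
\end{equation}
Here the supremum is over arguments of order $m_0$, and $\tilde m_{jk}\asymp m_0$. To see this, note that the first-order Taylor term has conditional mean $O(\sup|\Psi'|)$, and changes by $O(\sup|\Psi'|)$ when one resampled copy is changed.

Put $\xi_j=N_j^*/N_j-1$. Then $m^*_{jk}/m_{jk}-1=\xi_j+\xi_k+\xi_j\xi_k$, and
\[
\sum_{j>k}(\xi_j+\xi_k)^2=(r-2)\sum\xi_j^2+\Big(\sum\xi_j\Big)^2\asymp r\sum\xi_j^2 .
\]
We have $\max|\xi_j|=o_P(1)$, and \eqref{w} gives $\sum\xi_j^2\asymp r^2/n$ with probability tending to one. With such probability,
\begin{equation}\label{square}
\sum_{j>k}(m^*_{jk}-m_{jk})^2\asymp n/r .
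\end{equation}

\noindent{\bf Part (a).} Here $m_0\to\infty$. Adding terms that sum to zero, write $D_\lambda-X^2=\sum_e\rho(n_e,m_e)$, where $\rho(k,m)=m\psi(k/m)$ and $\psi$ vanishes to third order at $1$. For $2L$, add $2(\log k!-k\log k+k)-\log(2\pi m)$ to the function $\rho$ for $G^2$. Then $2L-X^2$ equals $\sum\rho(n_e,m_e)+\sum\log m_e$, up to a constant that is the same in both samples. In every case, for $m\ge1$ and $i+l\le2$,
\[
|\partial_m^i\Delta^l\rho(k,m)|\lesssim m^{-(1+i+l)/2}(1+|k-m|/\sqrt m)^C .
\]
For $|k-m|\le m/2$, this follows from the formulas of Taylor and Stirling. Otherwise the left side is polynomially bounded in $k$ and $m$, and a large $C$ suffices.

Let $\Psi(m)=\E\rho\{\Poi(m),m\}$. Differentiating in $m$ applies $\Delta+\partial_m$ inside the expectation. So $|\Psi'|\lesssim m^{-1}$ and $|\Psi''|\lesssim m^{-3/2}$. Apply Lemma \ref{pois} to $b\rho$ in both samples, and then use \eqref{taylor} and \eqref{square}. This gives
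\[
\sum_e\rho(n^*_e,m^*_e)-\sum_e\rho(n_e,m_e)=O_P(r/\sqrt{m_0})=o_P(r).
\]
The extra term for $L$ changes by
\[
(r+1)\sum_j\log(1+\xi_j)=O_P(r^2/\sqrt n+r^3/n)=o_P(r).
\]
Thus $S^*-S=X^{2*}-X^2+o_P(r)$ for $S=D_\lambda$ or $S=2L$. The normal limit in part (c), whose scale is at least $r$, proves (a).

\medskip\noindent{\bf Part (b).} Here $m_0\to0$. After an increasing affine change that is the same in both samples, the statistic is $S=\sum_ef(n_e,m_e)$, where
\[
f(k,m)=\begin{cases}
\dfrac{2}{\lambda(\lambda+1)}\,k^{1+\lambda}(m/m_0)^{-\lambda}&\hbox{for $D_\lambda$ with }\lambda\ne0,\\[2mm]
2k\log k-2k\log(m/m_0)&\hbox{for }G^2,\\
2\log k!-2k\log(m/m_0)&\hbox{for }L .
\end{cases}
\]
Let $\Psi(m)=\E f\{\Poi(m),m\}$. Expanding in powers of $m$ gives, uniformly for $m\asymp m_0$,
\[
\Psi'(m)=O(1),\qquad\Psi''(m)=\frac{2(\lambda-1)}{\lambda+1}\,\frac{(m/m_0)^{-\lambda}}m+O(1),
\]
with $\lambda=0$ for $G^2$ and $L$. By Lemma \ref{pois} and \eqref{taylor},
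\[
S^*-S=\frac12\sum_{j>k}\Psi''(\tilde m_{jk})(m^*_{jk}-m_{jk})^2+O_P(\sqrt n).
\]
For $\lambda\ne1$, equation \eqref{square} shows that, with probability tending to one, the first term has the sign of $\lambda-1$ and size of order $n/(rm_0)=r$. Since $r\gg\sqrt n$, the probability $\E P=\pr(S^*\ge S)$ tends to $0$ if $\lambda<1$ and to $1$ if $\lambda>1$. \hfill$\square$

\end{document}
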